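# A short proof of a consensusability condition for linear interconnected multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-agent system is consensusable if some distributed feedback makes the differences between the agents' states vanish. Turan, Xu and Ferrari-Trecate gave a sufficient condition for this property, together with a control gain, for identical discrete-time single-input agents that are physically coupled. They assume commuting physical and communication Laplacians, controllable modes, and a coupling matrix proportional to the state matrix. Their proof relies on the known critical value of a modified algebraic Riccati inequality. We prove their result, gain formula included, from elementary linear algebra. The Riccati theory is replaced by an induction on the number of unstable eigenvalues, each step of which uses one eigenvector and completes one square. Under the same assumptions, the argument also gives a less conservative condition.

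## 1. Introduction

### 1.1 Motivation and state of the art

Unstable agents can agree only if their network is good enough to offset their instability. You and Xie (2011) quantify this for uncoupled discrete-time single-input agents, by comparing the product of the unstable eigenvalues with the spread of the Laplacian spectrum. Gu et al. (2012) treat the question as a gain margin problem, and Hengster-Movric et al. (2013) develop designs based on Riccati equations and inequalities.

Turan et al. (2020a) consider linear interconnected multi-agent systems (LIMASs), in which the agents also interact physically. Their main result, Proposition 1 of that paper, is an explicit sufficient condition for consensusability. An extended account, with further tests, is given in Turan et al. (2020b).

The proof in Turan et al. (2020a) reduces the claim to the solvability of a modified algebraic Riccati inequality. This is the hard step, and it is imported from the theory of lossy networks. There, Sinopoli et al. (2004) obtain a critical parameter value by analyzing a Riccati iteration. Schenato et al. (2007) state its closed form for a single input, which goes back to the study of mean-square stabilization by Elia (2005). The same product of unstable eigenvalues arises from minimum-energy control in Elia and Mitter (2001) and from $H_\infty$ control in Fu and Xie (2005).

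### 1.2 Objectives and contributions

Our aim is a proof of the result of Turan et al. (2020a) that needs none of this theory. We start from a Lyapunov function for a stable matrix and update it once for each unstable eigenvalue. Every update multiplies $1+B^\top PB$ by a number slightly larger than the squared modulus of that eigenvalue, which explains the product in the condition. No Riccati equation is solved, and repeated eigenvalues or eigenvalues on the unit circle need no separate treatment.

The contribution is this induction, Lemma 1. The threshold it yields is the known one, and the modal decomposition and final Lyapunov computation are those of You and Xie (2011) and Turan et al. (2020a). Moving one eigenvalue by a rank-one correction is due to Brauer (1952). Shifting eigenvalues successively is a classical way of designing linear-quadratic regulators (Solheim, 1972; Arar and Sawan, 1992).

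Section 2 sets up the problem and Section 3 contains the proofs. Section 4 works out an example, and Section 5 concludes.

### 1.3 Notation

Inequalities between symmetric matrices refer to the semidefinite order. We write $\otimes$ for the Kronecker product, $\|\cdot\|$ for the Euclidean norm and $\mathbf 1_N$ for the all-ones vector. An eigenvalue $\lambda$ is *unstable* if $|\lambda|\ge1$, and a matrix with no such eigenvalue is *Schur stable*. For a square matrix $F$, let
$$M(F)\triangleq\prod_{\lambda}\max\{1,|\lambda|\},$$
where the product runs over the eigenvalues of $F$. Eigenvalues are always counted with algebraic multiplicity.

### 1.4 Preliminaries on algebraic graph theory

The Laplacian of an undirected graph with weights $a_{ij}=a_{ji}\ge0$ is defined by $(\mathcal Lz)_i=\sum_ja_{ij}(z_i-z_j)$. It is symmetric, positive semidefinite, and annihilates $\mathbf 1_N$. If the graph is connected, it is positive definite on $\mathbf 1_N^\perp$.

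## 2. Problem Formulation

Consider $N\ge2$ agents with states $x_i\in\mathbb R^n$ and scalar inputs $u_i$, governed by
$$x_i^+=Ax_i+A_p\sum_j a_{ij}(x_j-x_i)+Bu_i,\qquad u_i=K\sum_j b_{ij}(x_i-x_j).$$
Here $A,A_p\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times 1}$ and $K\in\mathbb R^{1\times n}$. The weights $a_{ij}$ define an undirected physical graph with Laplacian $\mathcal L_p$. The weights $b_{ij}$ define a connected undirected communication graph with Laplacian $\mathcal L_c$. The stacked state obeys
$$x^+=(I_N\otimes A-\mathcal L_p\otimes A_p+\mathcal L_c\otimes BK)\,x. \tag{1}$$

**Problem 1 (Consensusability).** Let $\bar x=\frac1N\sum_ix_i$. Find conditions under which some gain $K$ *achieves consensus*, meaning that $x_i(t)-\bar x(t)\to0$ for every $i$ and every initial state. The LIMAS (1) is then called *consensusable*.

**Remark 1.** This is the property analyzed in Turan et al. (2020a). The average itself need not converge, since $\bar x^+=A\bar x$ for every $K$.

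## 3. Consensusability

We work under the three hypotheses of Turan et al. (2020a).

**Assumption 1.** $\mathcal L_p\mathcal L_c=\mathcal L_c\mathcal L_p$.

The two Laplacians then have a common orthonormal eigenbasis of $\mathbf 1_N^\perp$. Denote the corresponding eigenvalues by $\lambda_{p,i}\ge0$ and $\lambda_{c,i}>0$. From now on, $i$ and $j$ range over $\{2,\dots,N\}$, and $\lambda_{c,\min}$, $\lambda_{c,\max}$ are the extreme values of $\lambda_{c,i}$.

**Assumption 2.** Each pair $(A-\lambda_{p,i}A_p,B)$ is controllable.

**Assumption 3.** $A_p=\alpha A$ for some $\alpha\in\mathbb R$.

Put $\alpha_i\triangleq1-\alpha\lambda_{p,i}$. In the common eigenbasis, the dynamics of $x-\mathbf 1_N\otimes\bar x$ are block diagonal, with blocks
$$A_i\triangleq\alpha_iA+\lambda_{c,i}BK .$$
Hence $K$ achieves consensus exactly when every $A_i$ is Schur stable.

### 3.1 One eigenvalue at a time

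**Lemma 1.** *Let $(F,B)$ be a controllable single-input pair over $\mathbb F=\mathbb R$ or $\mathbb C$, and let $\gamma>M(F)^2$. There is a positive definite form $V(x)=x^*Px$ on $\mathbb F^n$ such that*
$$1+V(B)<\gamma\qquad\text{and}\qquad \min_{u\in\mathbb F}\big\{V(Fx+Bu)+|u|^2\big\}<V(x)\quad\text{for all }x\ne0. \tag{2}$$

*Proof.* First let $\mathbb F=\mathbb C$. We use induction on the number of unstable eigenvalues of $F$. If there are none, take $V(x)=\varepsilon\sum_{t\ge0}\|F^tx\|^2$ with $\varepsilon>0$ small, and $u=0$.

Otherwise, let $w$ be a nonzero row vector with $wF=\lambda w$ and $|\lambda|\ge1$. Controllability gives $wB\ne0$, so we may assume $wB=1$. Choose $c$ with $|\lambda|^2<c<|\lambda|^2\gamma/M(F)^2$, and set
$$G\triangleq F-(\lambda-\lambda/c)Bw .$$
Feedback preserves controllability, so $(G,B)$ is controllable. The matrices $F$ and $G$ agree on the invariant hyperplane $\ker w$, and $wG=(\lambda/c)w$. Thus $G$ has the spectrum of $F$, with one copy of $\lambda$ replaced by the stable eigenvalue $\lambda/c$. In particular, $M(G)^2=M(F)^2/|\lambda|^2<\gamma/c$.

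Let $W$ be the form that the induction hypothesis gives for $(G,B)$ and $\gamma/c$. Define the positive definite form
$$V(x)\triangleq c\,W(x)+(c-1)|wx|^2. \tag{3}$$
Then $1+V(B)=c\,(1+W(B))<\gamma$.

Given $x\neq0$, choose $v$ so that $y=Gx+Bv$ satisfies $W(y)+|v|^2<W(x)$. By the definition of $G$, we also have $y=Fx+Bu$ for some $u$. Put $\xi=wy$ and $\eta=\lambda wx$. Multiplying the two expressions for $y$ by $w$ gives $u=\xi-\eta$ and $v=\xi-\eta/c$. Completing the square in $\xi$ and using $|\lambda|^2<c$, we get
$$(c-1)|\xi|^2+|\xi-\eta|^2=c\,|\xi-\eta/c|^2+\tfrac{c-1}{c}|\eta|^2\le c|v|^2+(c-1)|wx|^2 .$$
Adding $cW(y)$ to both sides yields
$$V(y)+|u|^2\le c\big(W(y)+|v|^2\big)+(c-1)|wx|^2<V(x),$$
which completes the induction.

For a real pair, take the complex form $V$ and let $V_{\mathbb R}(x)\triangleq\min\{V(z):\operatorname{Re}z=x\}$. As a partial minimum of a positive definite quadratic form on $\mathbb R^{2n}$, this is a positive definite quadratic form on $\mathbb R^n$. Clearly $V_{\mathbb R}(B)\le V(B)$. Given $x\neq0$, take a minimizing $z$ and an input $u$ that (2) provides for $z$. Then
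$$V_{\mathbb R}(Fx+B\operatorname{Re}u)+(\operatorname{Re}u)^2\le V(Fz+Bu)+|u|^2<V(z)=V_{\mathbb R}(x).\qquad\triangleleft$$

### 3.2 The sufficient condition

Define
$$\alpha_{\max}\triangleq\max_i|\alpha_i|,\qquad \alpha_{\min}\triangleq\min_i|\alpha_i|,\qquad \bar A\triangleq\alpha_{\max}A,\qquad \sigma_c\triangleq1-M(\bar A)^{-2}.$$
In particular, $\sigma_c=0$ when $\bar A$ is Schur stable. Let $[k-d,k+d]$ be the smallest interval containing all ratios $\alpha_i/\lambda_{c,j}$, that is,
$$k\triangleq\frac12\Big(\max_{i,j}\frac{\alpha_i}{\lambda_{c,j}}+\min_{i,j}\frac{\alpha_i}{\lambda_{c,j}}\Big),\qquad d\triangleq\frac12\Big(\max_{i,j}\frac{\alpha_i}{\lambda_{c,j}}-\min_{i,j}\frac{\alpha_i}{\lambda_{c,j}}\Big).$$

**Proposition 1 (Turan et al., 2020a, Proposition 1).** *Let Assumptions 1–3 hold, and suppose that*
$$d^2<\frac{\alpha_{\min}^2-\alpha_{\max}^2\sigma_c}{\lambda_{c,\max}^2}. \tag{4}$$
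*Then the LIMAS (1) is consensusable. More precisely, with $\sigma_i\triangleq(2\alpha_i\lambda_{c,i}k-\lambda_{c,i}^2k^2)/\alpha_{\max}^2$, the modified Riccati inequalities*
$$\bar A^\top P\bar A-\sigma_i\,\bar A^\top PB(B^\top PB)^{-1}B^\top P\bar A<P,\qquad i=2,\dots,N, \tag{5}$$
*have a common solution $P>0$. For every such solution, the gain $K=-k(B^\top PB)^{-1}B^\top PA$ achieves consensus.*

*Proof.* Condition (4) forces $\alpha_{\max}\ge\alpha_{\min}>0$. Since $|\alpha_i/\lambda_{c,i}-k|\le d$, it also gives
$$\alpha_{\max}^2\sigma_i=\alpha_i^2-(\alpha_i-\lambda_{c,i}k)^2\ge\alpha_{\min}^2-\lambda_{c,\max}^2d^2>\alpha_{\max}^2\sigma_c .$$
Thus $\sigma_i>\sigma_c$ for all $i$.

We can therefore choose $\gamma>M(\bar A)^2$ with $1-1/\gamma\le\sigma_i$ for all $i$. The pair $(\bar A,B)$ is controllable by Assumption 2, because $\bar A=\pm\alpha_iA$ for some $i$. Let $P>0$ be the real matrix that Lemma 1 gives for this pair, and put $\beta=B^\top PB>0$. Evaluating the minimum in (2), we obtain
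$$\bar A^\top P\bar A-\frac{1}{1+\beta}\,\bar A^\top PBB^\top P\bar A<P .$$
This implies (5), because $1+\beta<\gamma$ gives $\beta/(1+\beta)<1-1/\gamma\le\sigma_i$.

Finally, let $P>0$ be any solution of (5), and let $K$ be the stated gain. Expanding, and then using $\alpha_i^2\le\alpha_{\max}^2$ and (5), we find
$$A_i^\top PA_i=\alpha_i^2A^\top PA-\sigma_i\,\bar A^\top PB(B^\top PB)^{-1}B^\top P\bar A<P .$$
Hence every $A_i$ is Schur stable. $\triangleleft$

**Remark 2.** The shortest other derivation of (5) that we know goes through minimum-energy control. It splits off the stable subspace and perturbs the eigenvalues on the unit circle. It then solves a Riccati equation, or a Stein equation for the inverse, on the unstable part, and computes $1+B^\top PB$ by a determinant identity. A last perturbation restores definiteness and strictness on the whole space. In Lemma 1, the update (3) replaces these steps: definiteness and strictness are inherited from the stable case, and the value of $1+B^\top PB$ is read off directly.

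**Remark 3.** Turan et al. (2020a, Proposition 2) also state a necessary condition, which is not used here and does not hold as printed. It reads $|\gamma_c\min_iD_i-\max_iD_i|<\gamma_c+1$, where $D_i=|\det(A-\lambda_{p,i}A_p)|$ and $\gamma_c=\lambda_{c,\max}/\lambda_{c,\min}$. For a counterexample, let $\mathcal L_p$ be the Laplacian of the three-node path with unit weights, and take
$$\mathcal L_c=\mathcal L_p+I_3-\tfrac13\mathbf 1_3\mathbf 1_3^\top,\quad A=-A_p=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=\begin{bmatrix}-1&-2\end{bmatrix}.$$
Assumptions 1–3 hold, and $\alpha_i=\lambda_{c,i}$ takes the values $2$ and $4$. Each $A_i=\alpha_i(A+BK)$ is nilpotent, so $K$ achieves consensus. The stated condition would require $|2\cdot4-16|<3$.

### 3.3 A less conservative condition

With a different scalar factor in the gain, the same proof gives more. Let $[k_*-d_*,k_*+d_*]$ be the smallest interval containing the ratios $r_i\triangleq\alpha_i/\lambda_{c,i}$.

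**Proposition 2.** *Under Assumptions 1–3, the LIMAS (1) is consensusable if*
$$M(\bar A)\,d_*<|k_*|. \tag{6}$$
*Moreover, (4) implies (6).*

*Proof.* By (6), the interval does not contain $0$. Put $h=(k_*^2-d_*^2)/k_*$ and $t_i=h/r_i$. Then $|1-t_i|\le d_*/|k_*|<1/M(\bar A)$, so $2t_i-t_i^2>\sigma_c$. The second paragraph of the previous proof yields a solution $P>0$ of (5) with $2t_i-t_i^2$ in place of $\sigma_i$. These inequalities say that $H_i^\top PH_i<P$, where
$$H_i=\bar A-t_iB(B^\top PB)^{-1}B^\top P\bar A .$$
For $K=-h(B^\top PB)^{-1}B^\top PA$, the matrices $A_i=(\alpha_i/\alpha_{\max})H_i$ are therefore Schur stable.

Now assume (4). Since $\alpha_{\min}^2-\alpha_{\max}^2\sigma_c\le\alpha_{\min}^2/M(\bar A)^2$ and $d_*\le d$, we have
$$M(\bar A)\,d_*<\alpha_{\min}/\lambda_{c,\max}\le|r_i|\qquad\text{for all }i.$$
The endpoints $k_*\pm d_*$ thus have modulus greater than $M(\bar A)d_*\ge d_*$. Being $2d_*$ apart, they have the same sign, so their midpoint satisfies (6). $\triangleleft$

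**Remark 4.** Without physical coupling, (6) becomes
$$M(A)(\lambda_{c,\max}-\lambda_{c,\min})<\lambda_{c,\max}+\lambda_{c,\min},$$
which is the condition of You and Xie (2011). In the same case, (4) is this inequality with $2\lambda_{c,\min}$ on the right-hand side.

## 4. Numerical Example

The construction can be carried out by hand on the example of Turan et al. (2020a), where
$$A=\begin{bmatrix}1&2\\0&1.5\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad \alpha=0.3,\quad (\lambda_{p,i})=(0.2,\,0.2,\,0.4),\quad \lambda_{c,i}=4 .$$
Here $\alpha_{\max}=0.94$, $k=0.2275$ and $\min_i\sigma_i>0.875$. The only unstable eigenvalue of $\bar A$ is $1.41$, with left eigenvector $w=[0\ \ 1]$. The choice $c=3$ gives
$$G=\begin{bmatrix}0.94&1.88\\0&0.47\end{bmatrix},$$
for which $\operatorname{diag}(0.01,1)$ is a strict Lyapunov matrix. One application of (3) produces $P=\operatorname{diag}(0.03,5)$. Since $\beta/(1+\beta)=5/6<\min_i\sigma_i$, this matrix solves (5). The resulting gain $K=[0\ \ {-0.34125}]$ agrees with the value $[0\ \ {-0.3412}]$ that Turan et al. obtain from a linear matrix inequality.

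## 5. Conclusion and Future Perspectives

The sufficient condition of Turan et al. (2020a), with its Riccati inequality and control gain, follows from one update of a Lyapunov function per unstable eigenvalue. The same argument gives the weaker sufficient condition (6). The proof uses a scalar input, and it needs Assumptions 1 and 3 to make every open-loop mode a multiple of one matrix. We leave open whether a similar induction applies to more general couplings.
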